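# How Many Lost Ballots Does Smoothed Differential Privacy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed differential privacy (Liu, Wang and Xia, 2023) explains how an election can be private without additive noise. When a constant fraction of the $n$ ballots is lost at random, the histogram of the rest has $\delta=e^{-\Omega(n)}$. We ask how far the number $k$ of lost ballots can be reduced if the winner may be any deterministic function of that histogram.

Fix $m$ candidates and a strictly positive set of voter distributions whose convex hull has the uniform distribution in its interior. As $n\to\infty$, require that $\delta=o(n^{-(m-1)/2})$ and that the most popular candidate lose with probability at most a constant $0<\beta<1/(2^{m-2}+1)$. We prove that the least $k$ is $\Theta(\log^3(1/\epsilon))$ for $m=2$. For every $m\ge3$ it is $\log^{(m+1)/(m-1)}(1/\epsilon)$, up to a factor $O((\log\log(1/\epsilon))^{2/(m-1)})$. The lower bound comes from an exact linear recurrence that privacy forces on the rule when $k$ is too small. The upper bound is an explicit rule that keeps $\delta=e^{-\Omega(n)}$ although $k$ does not grow with $n$. Under standard differential privacy at fixed $\epsilon$, every non-constant rule needs $k=\Omega(n)$ to reach such a $\delta$.

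## 1 Introduction

*Smoothed differential privacy* (smoothed DP) was introduced by Liu, Wang and Xia (2023) for mechanisms that may not add noise but whose input has been subsampled. Its adversary knows all records but one, as in standard differential privacy (DP). The failure parameter $\delta$, however, is averaged over a database whose records are drawn independently from adversarially chosen members of a set $\Pi$. The leading application is the following.

**Example 1 (Election with lost ballots).** Each of $n$ voters chooses one of $m$ candidates. A uniformly random set of $k$ ballots never arrives. The authority may not toss coins. It must announce a fixed, public function of the tallies that it receives.

Liu et al. prove that, for strictly positive $\Pi$, even the full tallies are private when $k/n$ is a constant. Their Theorem 3 gives $\delta=e^{-\Omega(n)}$ once $\epsilon$ exceeds $\ln(n/k)$ by a constant, and their experiments show similar decay for smaller $\epsilon$. Every deterministic voting rule inherits this guarantee by post-processing. A winner reveals much less than the tallies, so a well-chosen rule might need far fewer lost ballots.

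> ***How little sampling noise is enough for a deterministic rule to be both private and accurate?***

**Our Contributions.** We determine the answer up to a constant factor for two candidates, and up to a power of $\log\log(1/\epsilon)$ for every fixed number of candidates (Theorem 4). Table 1 summarizes the results.

| Released statistic | Notion | Lost ballots needed for $\delta=e^{-\Omega(n)}$ |
|---|---|---|
| Histogram or plurality winner | Smoothed DP | $\Omega(n)$ (Proposition 7) |
| Any non-constant rule | DP | $\Omega(n)$ (Proposition 6) |
| **Best accurate rule, $m=2$** | **Smoothed DP** | $\Theta(\log^3(1/\epsilon))$ |
| **Best accurate rule, $m\ge3$** | **Smoothed DP** | $(\log(1/\epsilon))^{\frac{m+1}{m-1}+o(1)}$ |

*Table 1: Here $n\to\infty$ at a fixed small $\epsilon$. The set $\Pi$ is strictly positive, and the uniform distribution is interior to its convex hull. "Accurate" means error at most a constant $0<\beta<1/(2^{m-2}+1)$ in the sense of Definition 2.*

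**On the negative side,** our lower bound (Theorem 1) covers every deterministic function of the surviving histogram. If $k$ is too small, privacy forces the table of the rule to satisfy an exact linear recurrence. As $n\to\infty$, the recurrence becomes a differential equation, and no solution of that equation resembles plurality near an $m$-way tie. For two candidates we show more (Theorem 2): below the threshold, the output asymptotically carries no information about vote shares interior to the convex hull of $\Pi$. A slightly weaker form of this statement holds for every $n$.

**On the positive side,** we replace the coins of a private mechanism by a deterministic table (Theorem 3). This works for any anonymous, purely private mechanism whose output probabilities are bounded below by a constant. The cost in $\epsilon$ is $\exp(-\Omega(k^{(m-1)/(m+1)}))$.

The resulting rule marks the limit of the model and is not a proposal for real elections. It need not be monotone or neutral, its constants are not optimized, and it errs with a small constant probability even in a landslide. Proposition 7 shows that some chance of error is unavoidable when $k$ is bounded.

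**Related Work and Discussions.** The closest result is the sampling-histogram theorem of Liu et al. (2023) described above. Chaudhuri and Mishra (2006) and Li, Qardaji and Su (2012) obtain privacy from sampling when rare values are absent or suppressed. Liu, Lu, Xia and Zikas (2020) analyze deterministic voting rules under distributional DP, whose adversary does not know the other ballots. Hillebrand et al. (2026) study the margins that randomized private rules need. Canonne, Su and Vadhan (2025) and Kalinin and Pagh (2026) economize on the random bits of a private mechanism, whereas our rules have no random bits of their own. We know of no earlier bound on the sampling noise that the best deterministic rule needs.

Our construction is a form of sigma-delta quantization (Daubechies and DeVore, 2003). It starts from the one-dimensional filter of Güntürk (2003); see also Deift, Güntürk and Krahmer (2011). Güntürk and Li (2021) used binomial averaging to remove sigma-delta error, in their work on one-bit Bernstein polynomials.

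Our lower bounds are related to the theorems of Szegő and Helson that a finite-valued sequence with a spectral gap is periodic. The step from prediction to periodicity, and the use of Galois conjugates to bound periods, follow Borichev, Sodin and Weiss (2017). Our setting has only an approximate gap and is multidimensional when $m\ge3$. The exponent $1/3$ for two candidates uses the subarc method of Borwein and Erdélyi (1997), as applied to trace reconstruction by De, O'Donnell and Servedio (2017) and Nazarov and Peres (2017). Forcing an integer determinant to vanish is the classical device behind the Pólya–Carlson theorem. Kari and Szabados (2020) study recurrences of multidimensional finite-valued arrays.

## 2 Smoothed DP and Deterministic Rules

A database is a vector $x\in[m]^n$, and two databases are *neighboring* if they differ in at most one entry. Throughout, $m\ge2$ is a constant and $d=m-1$. Let $\delta_{\epsilon,\mathcal M}(x)$ be the least $\delta\ge0$ such that, for every neighbor $x'$ of $x$ and every event $S$,
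$$\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]+\delta$$
and the same inequality holds with $x$ and $x'$ exchanged. The mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\delta_{\epsilon,\mathcal M}(x)\le\delta$ for all $x$.

**Definition 1 (Smoothed DP; Liu et al., 2023).** Let $\Pi$ be a set of distributions on $[m]$. The mechanism $\mathcal M$ is *$(\epsilon,\delta,\Pi)$-smoothed DP* if $\mathbb E[\delta_{\epsilon,\mathcal M}(x)]\le\delta$ whenever the entries of $x$ are independent and each has a distribution in $\Pi$.

We write $\mathrm{CH}(\Pi)$ for the convex hull of $\Pi$. We call $\Pi$ *$f$-strictly positive*, for a constant $f>0$, if each of its members gives every candidate probability at least $f$.

Histograms and distributions are identified with their first $d$ coordinates, except that $\ell_1$ distances between distributions use all $m$ coordinates. The histograms of $T$ ballots then form a set $\Omega_T\subset\mathbb Z^d$. For $1\le k<n$, the *sampling-histogram mechanism* $\mathcal M_k$ deletes a uniformly random set of $k$ ballots and outputs the histogram of the other $T=n-k$.

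A *rule* is any function $F$ on $\Omega_T$, and a *voting rule* is a rule with values in $[m]$. A rule may depend on $n$, $k$, $\epsilon$ and $\Pi$. It does not see which voters were lost, since their identities could serve as coins.

**Definition 2 (Accuracy and the lost-ballot number).** Fix $k$. A sequence of voting rules $F_n$, defined for all large $n$, is *$\beta$-accurate* if, for every $p\in\mathrm{CH}(\Pi)$ with a unique most likely candidate $y$,
$$\liminf_{n\to\infty}\ \Pr_{x\sim p^n}\big[F_n(\mathcal M_k(x))=y\big]\ge1-\beta .$$
The *lost-ballot number* $k^*(\epsilon)$ is the least $k$ that admits a $\beta$-accurate sequence for which $F_n\circ\mathcal M_k$ is $(\epsilon,o(n^{-d/2}),\Pi)$-smoothed DP.

For $m\le3$, this condition on $\delta$ follows from the customary requirement $\delta=o(1/n)$.

For a database with histogram $H$, let $\nu_H$ be the distribution of the histogram of the lost ballots. Fix an event $S$ and put $I(h)=\mathbb 1[F(h)\in S]$, extended by zero outside $\Omega_T$. The probability of $S$ is a convolution on $\mathbb Z^d$:
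$$P(H)\triangleq\Pr[F(\mathcal M_k(x))\in S]=(\nu_H*I)(H).\tag{1}$$
We write $b_p$ for the multinomial distribution of $k$ independent draws from $p$. Both $\nu_H$ and $b_p$ are supported in $\{0,\dots,k\}^d$. Finally, let $\nabla I(h)=I(h)-I(h-e_1)$, and let $\hat g(\omega)=\sum_vg(v)e^{i\langle v,\omega\rangle}$ for $\omega\in[-\pi,\pi]^d$.

## 3 Lower Bounds on the Sampling Noise

The proofs for this section are in Appendix A.

### 3.1 With too few lost ballots, no private rule is accurate

**Theorem 1 (Lower bound for voting rules).** Suppose that the uniform distribution is interior to $\mathrm{CH}(\Pi)$ and that $\beta<1/(2^{m-2}+1)$. Fix $k\ge1$ and $\epsilon>0$. If $(F_n)$ is $\beta$-accurate and $F_n\circ\mathcal M_k$ is $(\epsilon,o(n^{-d/2}),\Pi)$-smoothed DP, then
$$\ln(1/\epsilon)\le C\,k^{\frac d{d+2}}(\ln2k)^{\frac2{d+2}},$$
where $C$ depends only on $m$.

A heuristic explains the exponent. The convolution in (1) damps frequencies larger than $\sqrt{L/k}$ by a factor $e^{-\Omega(L)}$. Controlling $P$ to within $e^{-L}$ therefore takes about $L$ digits for a fraction $(L/k)^{d/2}$ of the frequencies. The rule has $O(1)$ bits per histogram to spend, which suggests $L\lesssim k^{d/(d+2)}$.

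This count is not a proof, because the designer needs only one good function $P$ and is free to choose it. We use integrality instead. The first step turns privacy into a flatness condition.

**Lemma 1 (Privacy implies flatness).** Let $F\circ\mathcal M_k$ be $(\epsilon,\delta,\Pi)$-smoothed DP with $\epsilon\le1$. Let $H\in\Omega_n$ satisfy $H_1\ge1$ and $H/n\in\mathrm{CH}(\Pi)$. Then, for every event $S$ and every distribution $p$,
$$|(b_p*\nabla I)(H)|\le2\epsilon+e^mn^{d/2}\delta+k^2/n+k\,\|H/n-p\|_1 .$$

The second step is the main one. It shows that all sufficiently flat integer arrays satisfy one common, exact linear relation.

**Lemma 2 (Flatness implies a recurrence).** There is $C=C(d)$ such that the following holds for all $k\ge1$, all distributions $p$, and all
$$0<\xi\le\exp\big(-Ck^{\frac d{d+2}}(\ln2k)^{\frac2{d+2}}\big).$$
Let $B=\{0,\dots,2k-1\}^d$. Call $g\in\{-1,0,1\}^B$ *flat* if $|(b_p*g)(h)|\le\xi$ for all $h\in\{k,\dots,2k-1\}^d$. Then the flat vectors do not span $\mathbb R^B$.

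In the limit $n\to\infty$, this relation becomes a differential equation for the probability that candidate 1 wins. Near the uniform distribution, the region where candidate 1 should win is an orthant in suitable coordinates. The third step rules this out.

**Lemma 3 (No corners).** Let $U\subseteq\mathbb R^d$ be an open neighborhood of $0$. Let $A:U\to[0,1]$ be measurable and satisfy $q(\partial)A=0$ in the sense of distributions, for some nonzero polynomial $q$. Suppose that $A\ge1-\beta$ almost everywhere on the positive orthant and $A\le\beta$ almost everywhere off it. Then $\beta\ge1/(2^{d-1}+1)$.

### 3.2 With two candidates, no private rule is even informative

For $m=2$ we can drop the accuracy requirement. We can also remove either the logarithmic factor or the limit $n\to\infty$.

**Theorem 2 (Two candidates).** Let $m=2$, and allow rules with arbitrary output sets.

(i) **(Sharp bound)** Fix $k\ge1$ and $\epsilon\le\exp(-19k^{1/3})$. Suppose that $F_n\circ\mathcal M_k$ is $(\epsilon,o(n^{-1/2}),\Pi)$-smoothed DP. Then, for all $p,p'$ interior to $\mathrm{CH}(\Pi)$, the total variation distance between the outputs on $x\sim p^n$ and on $x\sim(p')^n$ tends to $0$.

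(ii) **(Every $n$)** There is an absolute constant $C$ such that the following holds for all $n>k\ge1$. Suppose that $F\circ\mathcal M_k$ is $(\epsilon,\delta,\Pi)$-smoothed DP and
$$\epsilon+\sqrt n\,\delta\le\exp\big(-Ck^{1/3}(\ln2k)^{2/3}\big).$$
Then its output distributions on any two databases with vote shares in $\mathrm{CH}(\Pi)$ are within total variation distance $1/100$.

## 4 Rules That Need Little Sampling Noise

The proofs for this section are in Appendix B.

### 4.1 A deterministic table can replace the coins

Consider a randomized mechanism $\mathcal R$ that maps a histogram $h\in\Omega_T$ to an output with probability vector $\rho(h)$. We round each $\rho(h)$ to a single output and pass the rounding error on to later histograms. The weights are chosen so that the error has almost no low-frequency part. The lost ballots then average away the rest.

Write $v\succ0$ if the last nonzero coordinate of $v$ is positive. This defines a translation-invariant total order on $\mathbb Z^d$.

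**Lemma 4 (Weights).** For every $d\ge1$ and $\gamma\in(0,1]$ there are $c,C>0$ with the following property. For every $\lambda\ge C$ there is $g:\mathbb Z^d\to\mathbb R$, supported on $\{v\succ0:\|v\|_\infty\le\lambda^C\}$, such that
$$\sum_vg(v)=1,\qquad\|g\|_1\le1+\gamma,\qquad|1-\hat g(\omega)|\le e^{-c\lambda^d}\ \text{ whenever }\|\omega\|_\infty\le1/\lambda .$$

> **Algorithm 1: Deterministic rule from a randomized mechanism**
>
> **Inputs:** The number $k$, and probability vectors $\rho(h)$ for $h\in\Omega_T$ with all entries at least $\tau$.
>
> **Initialization:** Take $g$ from Lemma 4 with $\gamma=\tau^2$ and $\lambda=k^{1/(d+2)}$. Set $u(h)=0$ for $h\notin\Omega_T$.
>
> **For** $h\in\Omega_T$ in increasing order:
> 1. Compute $w=\rho(h)+\sum_vg(v)\,u(h-v)$.
> 2. Let $F(h)$ be the first index of a largest entry of $w$.
> 3. Set $u(h)=w-e_{F(h)}$.
>
> **Output:** The rule $F$.

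The algorithm does not read the ballots, so its table can be published before the election.

**Theorem 3 (Removing the coins).** Let $\Pi$ be $f$-strictly positive and let $\tau\in(0,1]$. There are $c,k_0>0$, depending only on $m$, $f$ and $\tau$, such that the following holds for $k_0\le k\le fn/8$. Let $\mathcal R$ be an $(\epsilon_0,0)$-DP mechanism on $T$ ballots that depends only on their histogram and always gives each of its outputs probability at least $\tau$. Let $F$ be the rule built by Algorithm 1, and put $\kappa=\exp(-ck^{d/(d+2)})$.

(i) **(Privacy)** $F\circ\mathcal M_k$ is $(\epsilon_0+\kappa,\ me^{-fn/32},\ \Pi)$-smoothed DP.

(ii) **(Fidelity)** On every database in which each candidate has at least $fn/2$ votes, the outputs of $F\circ\mathcal M_k$ and $\mathcal R\circ\mathcal M_k$ are within total variation distance $\kappa$.

We apply this to the exponential mechanism of McSherry and Talwar (2007), mixed with a uniform choice.

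**Corollary 5 (Private plurality).** Let $\Pi$ be $f$-strictly positive and let $\beta\in(0,1)$. There is $C=C(m,f,\beta)$ such that, whenever $0<\epsilon\le1/2$ and
$$C\ln^{\frac{m+1}{m-1}}(1/\epsilon)\le k\le fn/8,$$
some voting rule $F$ makes $F\circ\mathcal M_k$ an $(\epsilon,me^{-fn/32},\Pi)$-smoothed DP mechanism. This mechanism elects the plurality winner with probability at least $1-\beta$ on every database in which each candidate has at least $fn/2$ votes and the winner leads by at least $k+C/\epsilon$.

Together with Section 3, this answers our question.

**Theorem 4 (The lost-ballot number).** Fix $m\ge2$ and $0<\beta<1/(2^{m-2}+1)$. Let $\Pi$ be $f$-strictly positive, with the uniform distribution interior to $\mathrm{CH}(\Pi)$. As $\epsilon\to0$,
$$\Omega\left(\frac{\log^{\frac{m+1}{m-1}}(1/\epsilon)}{(\log\log(1/\epsilon))^{\frac2{m-1}}}\right)\le k^*(\epsilon)\le O\Big(\log^{\frac{m+1}{m-1}}(1/\epsilon)\Big).$$
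For $m=2$, we have $k^*(\epsilon)=\Theta(\log^3(1/\epsilon))$. The upper bounds hold with $\delta=e^{-\Omega(n)}$.

### 4.2 Standard DP and error-free rules need many more lost ballots

The next two propositions show that the saving depends both on the smoothed analysis and on allowing errors.

**Proposition 6 (DP).** If $F$ is a non-constant rule and $F\circ\mathcal M_k$ is $(\epsilon,\delta)$-DP, then $\delta\ge e^{-k\epsilon}(k+1)^{-m}$.

**Proposition 7 (Rules that exclude an outcome).** Let $\Pi$ be $f$-strictly positive, let $k\le fn/2$, and let $U\subseteq\mathrm{CH}(\Pi)$ be an axis-parallel cube. Suppose that some output of $F\circ\mathcal M_k$ is possible on one database with vote shares in $U$ and impossible on another. If $F\circ\mathcal M_k$ is $(\epsilon,\delta,\Pi)$-smoothed DP for some finite $\epsilon$, then $\delta\ge e^{-m}n^{-d/2}(f/2)^k$.

Under the assumptions of Theorem 4, take $U$ to be a small cube around the uniform distribution. Proposition 7 then applies to the histogram and to the exact plurality winner whenever $k/n$ is below a small constant. For these statistics, $\delta=e^{-\Omega(n)}$ forces $k=\Omega(n)$. The constant loss rate of Liu et al. is thus necessary for the mechanism that they analyze, although a better rule avoids it.

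## 5 Conclusions and Future Work

Under the assumptions of Theorem 4, the sampling noise that a deterministic election needs does not grow with the electorate. It is polylogarithmic in $1/\epsilon$, with exponent exactly $(m+1)/(m-1)$. Several questions remain for $m\ge3$. Can the $\log\log$ factor be removed? Does Theorem 2 extend, so that no condition on $\beta$ and no limit in $n$ is needed? For $m\ge4$, does the lower bound hold under the weaker requirement $\delta=o(1/n)$?

## References

- A. Borichev, M. Sodin and B. Weiss. Spectra of stationary processes on $\mathbb Z$. arXiv:1701.03407, 2017.
- P. Borwein and T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.*, 1997.
- C. Canonne, F. Su and S. Vadhan. The randomness complexity of differential privacy. *ITCS*, 2025.
- K. Chaudhuri and N. Mishra. When random sampling preserves privacy. *CRYPTO*, 2006.
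- I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data. *Ann. of Math.*, 2003.
- A. De, R. O'Donnell and R. Servedio. Optimal mean-based algorithms for trace reconstruction. *STOC*, 2017.
- P. Deift, C. S. Güntürk and F. Krahmer. An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. *Comm. Pure Appl. Math.*, 2011.
- C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.*, 2003.
- C. S. Güntürk and W. Li. Approximation with one-bit polynomials in Bernstein form. arXiv:2112.09183, 2021.
- Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn and P. Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.
- N. P. Kalinin and R. Pagh. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320, 2026.
- J. Kari and M. Szabados. An algebraic geometric approach to Nivat's conjecture. *Information and Computation*, 2020.
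- N. Li, W. Qardaji and D. Su. On sampling, anonymization, and differential privacy. *ASIACCS*, 2012.
- A. Liu, Y. Lu, L. Xia and V. Zikas. How private are commonly-used voting rules? *UAI*, 2020.
- A. Liu, Y.-X. Wang and L. Xia. Smoothed differential privacy. *TMLR*, 2023. arXiv:2107.01559.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*, 2017.

## A Missing Proofs for Section 3: Lower Bounds on the Sampling Noise

### A.1 The proof for Lemma 1

The quantity $\delta_{\epsilon,F\circ\mathcal M_k}(x)$ depends only on the histogram of $x$, so we write it as $\delta(H)$. The expectation in Definition 1 is affine in each voter's distribution. Hence it is at most $\delta$ when all voters follow $H/n\in\mathrm{CH}(\Pi)$. In that case the histogram equals $H$ with probability
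$$\frac{n!}{n^n}\prod_{j=1}^m\frac{H_j^{H_j}}{H_j!}\ge e^{-m}n^{-d/2},$$
because $n!\ge\sqrt n\,(n/e)^n$ and $t!\le e\sqrt n\,(t/e)^t$ for $0\le t\le n$. Therefore
$$\delta(H)\le e^mn^{d/2}\delta\qquad\text{whenever }H/n\in\mathrm{CH}(\Pi).\tag{2}$$
Moving one ballot from candidate $1$ to candidate $m$ turns $H$ into $H-e_1$. Since $e^\epsilon-1\le2\epsilon$,
$$|P(H)-P(H-e_1)|\le2\epsilon+e^mn^{d/2}\delta.\tag{3}$$

Sampling $k$ ballots with replacement repeats a ballot with probability at most $k(k-1)/(2n)$. Conditioned on no repetition, it is sampling without replacement. So, for every $H'\in\Omega_n$,
$$|P(H')-(b_p*I)(H')|\le d_{\rm TV}(\nu_{H'},b_p)\le\frac{k(k-1)}{2n}+\frac k2\|H'/n-p\|_1.\tag{4}$$
Apply (4) at $H$ and at $H-e_1$, whose vote shares are at $\ell_1$ distance $2/n$. Adding (3) gives the lemma. ∎

### A.2 The proof for Lemma 2

Let $N=|B|=(2k)^d$, and let $W$ be any $N\times N$ matrix with flat columns. Its determinant is an integer, so it suffices to show that $|\det W|<1$.

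**Step 1. Well-separated shifts of $b_p$ are far from dependent.** Let $s\ge4$ be an integer. Let $J$ be the set of points of $\{k,\dots,2k-1\}^d$ whose coordinates are all congruent to $k$ modulo $s$. Then $|J|=\lceil k/s\rceil^d\ge N/(2s)^d$.

Define $K\in\mathbb R^{J\times B}$ by $K_{h,v}=b_p(h-v)$. Each row contains the whole support of a reflected shift of $b_p$. For $a\in\mathbb R^J$, Parseval's identity gives
$$\|K^\top a\|_2^2=(2\pi)^{-d}\int_{[-\pi,\pi]^d}|\hat a(\omega)|^2\,|\hat b_p(\omega)|^2\,d\omega .$$
The function $|\hat a|$ has period $2\pi/s$ in each coordinate. Thus the cube $[-\pi/s,\pi/s]^d$ carries a fraction $s^{-d}$ of the integral of $|\hat a|^2$. On that cube, taking real parts gives
$$|\hat b_p(\omega)|=\Big|p_m+\sum_{j\le d}p_je^{i\omega_j}\Big|^k\ge\cos^k(\pi/s)\ge e^{-10k/s^2}.$$
Hence $\|K^\top a\|_2\ge\mu\|a\|_2$, where $\mu=s^{-d/2}e^{-10k/s^2}$.

**Step 2. Bound the determinant.** By flatness, the entries of $KW$ have absolute value at most $\xi$. Its operator norm is therefore at most $N\xi$, and
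$$\|W^\top K^\top a\|_2\le N\xi\|a\|_2\le(N\xi/\mu)\,\|K^\top a\|_2 .$$
The range of $K^\top$ has dimension $|J|$. By the min-max principle, $W$ has at least $|J|$ singular values that are at most $N\xi/\mu$. All of its singular values are at most $N$. Thus $|\det W|\le N^N(\xi/\mu)^{|J|}$, which is less than $1$ if
$$\ln(1/\xi)>10k/s^2+\tfrac d2\ln s+(2s)^d\,d\ln(2k).$$
Take $s=4\lceil(k/\ln2k)^{1/(d+2)}\rceil$. Since $k\ge\ln2k$, the right side is $O\big(k^{d/(d+2)}(\ln2k)^{2/(d+2)}\big)$, with a constant depending only on $d$. ∎

### A.3 The proof for Lemma 3

Write $q(\partial)=\sum_\alpha q_\alpha\partial^\alpha$. Choose $w\in(0,\infty)^d$ so that the numbers $\langle\alpha,w\rangle$ with $q_\alpha\ne0$ are distinct, and let $\alpha^*$ give the largest one. Extend $A$ by zero, and put $A_t(y)=A(t^{w_1}y_1,\dots,t^{w_d}y_d)$. On any fixed bounded open set, for all small $t>0$,
$$\sum_\alpha q_\alpha\,t^{\langle\alpha^*-\alpha,\,w\rangle}\,\partial^\alpha A_t=0 .$$
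Let $A_0$ be a weak-$*$ limit of $A_t$ in $L^\infty(\mathbb R^d)$ along a sequence $t\to0$. Then $\partial^{\alpha^*}A_0=0$ on $\mathbb R^d$. The scaling preserves orthants. So, almost everywhere, $A_0\ge1-\beta$ on the positive orthant and $0\le A_0\le\beta$ off it.

Let $V$ be the convolution of $A_0$ with a smooth probability density supported in $(-1/2,1/2)^d$. Every derivative of $V$ is bounded, and $\partial_1^r\cdots\partial_d^rV=0$ for some $r\ge1$. A bounded smooth function annihilated by $\partial_j^r$ is a bounded polynomial on each line in direction $j$, so it is annihilated by $\partial_j$. Applying this to each coordinate in turn gives $\partial_1\cdots\partial_dV=0$. Integrating over $[-1,1]^d$, we get
$$\sum_{y\in\{-1,1\}^d}y_1\cdots y_d\,V(y)=0 .$$
The values of $V$ that carry a plus sign add up to at least $V(1,\dots,1)\ge1-\beta$. Each of the $2^{d-1}$ values that carry a minus sign is at most $\beta$. Hence $1-\beta\le2^{d-1}\beta$. ∎

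### A.4 The proof for Theorem 1

Let $\xi$ be the largest value allowed in Lemma 2. It suffices to derive a contradiction from $\epsilon\le\xi/4$. Let $\bar p$ be the uniform distribution, and let $I_n$ be the indicator that $F_n$ elects candidate 1.

**Step 1. A recurrence that does not depend on $n$.** Choose an open neighborhood $U\subseteq\mathrm{CH}(\Pi)$ of $\bar p$ on which $k\|p-\bar p\|_1\le\xi/4$. For large $n$, Lemma 1 gives $|(b_{\bar p}*\nabla I_n)(H)|\le\xi$ whenever $H/n\in U$. So the vector $(\nabla I_n(h+v))_{v\in B}$ is flat whenever $(h+B)/n\subseteq U$.

By Lemma 2, one nonzero vector is orthogonal to all flat vectors. Expanding $\nabla$ multiplies its generating polynomial by $1-z_1^{-1}$, which leaves it nonzero. We obtain a nonzero, finitely supported $a:\mathbb Z^d\to\mathbb R$, independent of $n$, with
$$\sum_va(v)\,I_n(h+v)=0\qquad\text{whenever }(h+B)/n\subseteq U.\tag{5}$$

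**Step 2. The limiting win probability.** Let $A_n(p)$ be the probability that candidate 1 is elected when $x\sim p^n$. Pass to a subsequence along which $A_n$ converges weak-$*$ in $L^\infty(U)$ to a function $A$ with values in $[0,1]$. By accuracy and Fatou's lemma, $A\ge1-\beta$ almost everywhere on the set where candidate 1 is the most likely, and $A\le\beta$ almost everywhere else.

The surviving histogram is multinomial with $T$ trials. For $\psi\in C_c^\infty(U)$, the Dirichlet integral gives
$$\int A_n\psi=\frac{T!}{(T+d)!}\sum_{h\in\Omega_T}I_n(h)\,\mathbb E\,\psi(Z_h),\qquad Z_h\sim\mathrm{Dirichlet}(h_1+1,\dots,h_m+1).$$
Uniformly in $h$, the vector $Z_h$ has mean $h/n+O(1/n)$, and its coordinates have variance $O(1/n)$. Therefore
$$\int A\psi=\lim_{n}\ n^{-d}\sum_hI_n(h)\,\psi(h/n).\tag{6}$$

**Step 3. The differential equation.** Let $q(\zeta)$ be the lowest-degree nonzero homogeneous part of the Taylor series of $\sum_va(v)e^{-\langle v,\zeta\rangle}$, and let $r$ be its degree. It exists because distinct exponentials are linearly independent.

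For large $n$, (5) holds at every $h$ with $\psi(h/n)\ne0$. Multiply (5) by $\psi(h/n)$, sum over $h$, and apply Taylor's theorem:
$$0=\sum_hI_n(h)\sum_va(v)\,\psi\Big(\frac{h-v}n\Big)=n^{-r}\sum_hI_n(h)\Big[(q(\partial)\psi)(h/n)+O(1/n)\Big].$$
The sum has $O(n^d)$ nonzero terms. Multiplying by $n^{r-d}$ and applying (6) to $q(\partial)\psi$ gives $\int A\,q(\partial)\psi=0$. As $q$ is homogeneous, this says that $q(\partial)A=0$ on $U$.

Finally, use the affine coordinates $y_j=p_1-p_{j+1}$ for $1\le j\le d$. They send $\bar p$ to $0$, and they send the region where candidate 1 is the most likely into the positive orthant and the rest outside it. The operator $q(\partial)$ becomes another nonzero operator with constant coefficients. Lemma 3 gives $\beta\ge1/(2^{m-2}+1)$, a contradiction. ∎

### A.5 The proof for Theorem 2(i)

Here $p$ denotes the probability of candidate 1. Put $\xi=\exp(-16k^{1/3})$, so that $\epsilon\le\xi/8$.

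**Step 1. A first disagreement cannot be hidden.** We claim that no $g:\mathbb Z\to\{-1,0,1\}$ vanishes on the negative integers, has $g(0)\ne0$, and satisfies $|(b_p*\nabla g)(t)|\le\xi$ for all $t\ge0$.

Suppose that one does, and let $G(z)=\sum_tg(t)z^t$. For $|z|<1$,
$$|G(z)|\le\frac1{1-|z|}\qquad\text{and}\qquad\big|(1-p+pz)^k(1-z)G(z)\big|\le\frac\xi{1-|z|}.$$
On the disc $|z-\frac14|\le\frac34$ we have $|1-z|^2\le3(1-|z|^2)\le6(1-|z|)$. So $\Phi(z)=(1-z)^3G(z)$ satisfies $|\Phi(z)|\le6|1-z|\le9$ there. It extends continuously to the closed disc, and $|\Phi(0)|=1$.

Consider the boundary arc $z=\frac14+\frac34e^{i\theta}$ with $|\theta|\le k^{-1/3}$. On it, $\mathrm{Re}(1-p+pz)\ge1-\frac38\theta^2\ge e^{-\theta^2}$. Hence $|\Phi|\le6\xi e^{k^{1/3}}\le9e^{-15k^{1/3}}$ on the arc.

The point $0$ lies at one third of the radius from the center, so its Poisson kernel is at least $1/2$. The arc therefore has harmonic measure at least $k^{-1/3}/(2\pi)$ as seen from $0$. Subharmonicity of $\ln|\Phi|$ gives $0\le\ln9-15/(2\pi)$, which is false. This proves the claim.

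By compactness of $\{-1,0,1\}^{\mathbb Z}$, there is $D=D(k,p)$ for which the claim still holds when the inequality is required only for $0\le t\le D$.

**Step 2. The rule is locally periodic.** Fix any sequence of events, with indicators $I_n$, and fix $p$ interior to $\mathrm{CH}(\Pi)$. By Lemma 1, there is an open interval $U\ni p$ in $\mathrm{CH}(\Pi)$ such that $|b_p*\nabla I_n|\le\xi/2$ at all integers of $nU$, for large $n$.

Suppose that $[t_1,t_1+D]$ and $[t_2,t_2+D]$ lie in $nU$, and that the $k+1$ values of $I_n$ preceding $t_1$ equal those preceding $t_2$. Set $g(t)=I_n(t_1+t)-I_n(t_2+t)$ for $t\ge0$, and $g(t)=0$ for $t<0$. The value $(b_p*\nabla g)(t)$ involves only $g(t-k-1),\dots,g(t)$. So its absolute value is at most $\xi$ for $0\le t\le D$, and Step 1 gives $I_n(t_1)=I_n(t_2)$.

Thus each block of $k+1$ values determines the next value. By the pigeonhole principle, $I_n$ is periodic on $nU$ with period at most $2^{k+1}$, apart from a bounded number of points at the two ends.

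**Step 3. Periodic rules are uninformative.** Let $A_n(p')=\mathbb E\,I_n(\mathrm{Bin}(T,p'))$ be the probability of the event when $x\sim(p')^n$. For $p'\in U$, the binomial variable lies in the periodic range with probability $1-o(1)$. It is also asymptotically uniform modulo each of the finitely many possible periods. So $A_n(p')$ is within $o(1)$ of the mean of $I_n$ over one period, and $A_n(p')-A_n(p)\to0$.

The equivalence relation "$A_n(p')-A_n(p)\to0$" therefore has open classes. The interior of $\mathrm{CH}(\Pi)$ is an interval, so there is only one class. Choosing events that attain the total variation distance completes the proof. ∎

### A.6 The proof for Theorem 2(ii)

Let $\xi$ be the smaller of $10^{-4}k^{-3}$ and the bound in Lemma 2 for $d=1$. If $C$ is large enough, the hypothesis gives $2\epsilon+e^2\sqrt n\,\delta\le\xi^3$. Fix an event, and let $\mathcal I$ be the interval of integers $H$ with $H/n\in\mathrm{CH}(\Pi)$. By (3), consecutive values of $P$ on $\mathcal I$ differ by at most $\xi^3$. If $|\mathcal I|\le\xi^{-2}+1$, we are done. Assume otherwise, so that $n>\xi^{-2}$.

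Say that a sequence on $\mathbb Z$ has *order at most $r$* if its shifts span a space of dimension at most $r$. Such a sequence is zero if it vanishes at $r$ consecutive points. Bounds on the order add under sums and multiply under products.

**Step 1. The rule agrees with a single sequence of low order.** Take any block of $20k^2$ consecutive points of $\mathcal I$, and let $p$ be its left end divided by $n$. On this block, the bound in Lemma 1 is at most $\xi^3+41k^3/n\le\xi$. As in (5), Lemma 2 gives a nonzero recurrence for $I$ that involves at most $2k+1$ consecutive terms. Running it in both directions, we get a sequence $E$ on $\mathbb Z$ of order at most $2k$. It agrees with $I$ on the block, except possibly at $2k$ points at each end.

The sequence $E^2-E$ has order at most $4k^2+2k$ and vanishes at $20k^2-4k$ consecutive points. So $E$ takes values in $\{0,1\}$ on all of $\mathbb Z$. Two blocks that differ by a unit shift give sequences agreeing at $4k$ or more consecutive points, and hence everywhere. Thus one sequence $E$ agrees with $I$ on $\mathcal I$, except possibly at $2k$ points at each end.

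**Step 2. This sequence has almost constant local averages.** The sequence $E$ takes finitely many values and obeys a reversible recurrence, so it is periodic. Write $E(t)=\sum_\zeta c_\zeta\zeta^t$, where $\zeta$ ranges over roots of unity. At most $2k$ coefficients are nonzero, and $|c_\zeta|\le1$.

Since $E$ is rational, the set of $\zeta$ with $c_\zeta\neq0$ is closed under Galois conjugation. A primitive $j$-th root in this set therefore has $\sqrt{j/2}\le\varphi(j)\le2k$, where $\varphi$ is Euler's function. Hence $j\le8k^2$. For $\zeta\ne1$, the sum of $\zeta^t$ over any interval has modulus at most $2/|1-\zeta|\le j/2$. So the average of $E$ over any $M$ consecutive points is within $8k^3/M$ of $c_1$.

**Step 3. Return to $P$.** Fix $H\in\mathcal I$, and put $p=H/n$ and $M=\lceil1/\xi\rceil$. Choose $M$ consecutive points $H'$ of $\mathcal I$ that lie within $2M$ of $H$ and at distance at least $3k$ from the ends of $\mathcal I$. At these points $b_p*I=b_p*E$. Averaging (4) over them and using (3), we get
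$$|P(H)-c_1|\le2M\xi^3+\frac{k^2+2kM}n+\frac{8k^3}M\le13k^3\xi<\frac1{200}.$$
This holds for every $H\in\mathcal I$, and the event was arbitrary. ∎

## B Missing Proofs for Section 4: Rules That Need Little Sampling Noise

We use the following consequence of the Cauchy–Schwarz inequality and Parseval's identity:
$$\|a\|_1\le|\mathrm{supp}\,a|^{1/2}\,\sup_\omega|\hat a(\omega)|.\tag{7}$$

### B.1 The proof for Lemma 4

**Step 1. One dimension.** This is the construction of Güntürk (2003), which we include for completeness. For positive integers $\sigma$ and $r$, put $t_j=1+\sigma j^2$ for $0\le j<r$. Let $g$ be supported on these nodes, with
$$g(t_j)=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.$$
These are the Lagrange weights for evaluation at $0$, so they sum to $1$. We have $|g(t_0)|\le\prod_{i\ge1}\big(1+\frac1{\sigma i^2}\big)\le e^{2/\sigma}$. For $j\ge1$,
$$|g(t_j)|\le\frac{e^{2/\sigma}}{\sigma j^2}\prod_{1\le i<r,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{e^{2/\sigma}}{\sigma j^2}\cdot\frac{2\,((r-1)!)^2}{(r-1-j)!\,(r-1+j)!}\le\frac{2e^{2/\sigma}}{\sigma j^2}.$$
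So $\|g\|_1\le e^{2/\sigma}(1+4/\sigma)$. Fix $\sigma$ so that this is at most $1+\gamma$.

The number $1-\hat g(\omega)$ is the interpolation error at $0$ for the function $t\mapsto e^{i\omega t}$. The Lagrange remainder formula, applied to the real and imaginary parts, gives
$$|1-\hat g(\omega)|\le\frac{2|\omega|^r}{r!}\prod_jt_j\le2(2\sigma r|\omega|)^r .$$
With $r=\lfloor\lambda/(2e\sigma)\rfloor$, this is at most $2e^{-r}$ for $|\omega|\le1/\lambda$. The support lies in $[1,O(\lambda^2)]$.

**Step 2. A cutoff.** Let $d\ge2$, let $\lambda$ be large, and write $\omega=(\omega',\omega_d)$. Put $M=\lceil16\lambda^{d+4}\rceil$ and
$$\chi(\omega')=\prod_{j<d}\Pr\Big[\mathrm{Bin}\big(M,\sin^2(\omega_j/2)\big)\le\frac M{2\lambda^2}\Big].$$
This is a trigonometric polynomial with real coefficients and values in $[0,1]$. Its degree in each variable is at most $M$.

The quantity $\sin^2(\omega_j/2)$ is at most $1/(4\lambda^2)$ when $|\omega_j|\le1/\lambda$. It is at least $3/(4\lambda^2)$ when $2/\lambda\le|\omega_j|\le\pi$. By Hoeffding's inequality, $\chi\ge1-e^{-\lambda^d}$ when $\|\omega'\|_\infty\le1/\lambda$, and $\chi\le e^{-\lambda^d}$ when $\|\omega'\|_\infty\ge2/\lambda$.

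**Step 3. Induction on $d$.** Let $\Gamma'(\omega')$ be the function $1-\hat g$ given by the lemma with parameters $(d-1,\gamma/2,\lambda/2)$. Let $\Gamma_1(\omega_d)$ be the one with parameters $(1,1,\lambda)$. Both are bounded by $3$ in modulus. For some constants $c',c_1>0$, we have $|\Gamma'|\le e^{-c'\lambda^{d-1}}$ when $\|\omega'\|_\infty\le2/\lambda$, and $|\Gamma_1|\le e^{-c_1\lambda}$ when $|\omega_d|\le1/\lambda$. Put $J=\lfloor c'\lambda^{d-1}/3\rfloor$ and define $g$ by
$$1-\hat g(\omega)=\Gamma'(\omega')+\Gamma'(\omega')\,\chi(\omega')\,\big(\Gamma_1(\omega_d)^J-1\big).$$

The right side has real coefficients and degree $\lambda^{O(1)}$, and it vanishes at $\omega=0$. Every frequency in its second term has a positive last coordinate. So $g$ has the required support and sums to $1$.

By Step 2, $|\Gamma'\chi|\le e^{-c'\lambda^{d-1}}$ everywhere. The second term is therefore at most $2\cdot3^Je^{-c'\lambda^{d-1}}\le2e^{-c'\lambda^{d-1}/2}$ in modulus. By (7), its coefficients have $\ell_1$ norm at most $\gamma/2$ for large $\lambda$. Hence $\|g\|_1\le1+\gamma$.

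Finally, for $\|\omega\|_\infty\le1/\lambda$,
$$|1-\hat g|=|\Gamma'|\cdot\big|1-\chi+\chi\Gamma_1^J\big|\le3\big(e^{-\lambda^d}+e^{-c_1\lambda J}\big)\le e^{-c\lambda^d}.\qquad∎$$

### B.2 The proof for Theorem 3

Let $\ell\le1/\tau$ be the number of outputs. Call $H\in\Omega_n$ *balanced* if every candidate has at least $fn/2$ votes.

**Step 1. The rounding errors stay bounded.** We show by induction that the entries of $u(h)$ sum to $0$ and are at least $-1$. They are then at most $\ell-1$.

Since $g$ is supported on $v\succ0$, the vector $w$ uses only earlier values of $u$. The negative part of $g$ has mass at most $\gamma/2$, and its positive part has mass at most $1+\gamma/2$. So every entry of $w$ is at least
$$\tau-(1+\gamma/2)-(\ell-1)\gamma/2=\tau-1-\ell\tau^2/2\ge-1 .$$
The entries of $w$ sum to $1$, so the largest is positive. Subtracting $1$ from it completes the induction.

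**Step 2. Lost ballots damp high frequencies.** Let $H$ be balanced. Generate the lost set by drawing $k$ disjoint random pairs of ballots, one after another, and deleting one ballot of each pair according to a fair coin. Put $\omega_m=0$. Given the pairs, the characteristic function of the lost histogram has modulus $\prod|\cos((\omega_a-\omega_{a'})/2)|$, where the product is over the pairs and $a,a'$ are the two votes in a pair.

Choose $j\le d$ with $|\omega_j|=\|\omega\|_\infty$. At least $fn/2-2k\ge fn/4$ ballots of each type remain at every stage. So, given the earlier pairs, the next pair has votes $\{j,m\}$ with probability at least $f^2/8$. Since $1-\cos(\theta/2)\ge\theta^2/10$ for $|\theta|\le\pi$,
$$|\hat\nu_H(\omega)|\le\exp\big(-f^2k\|\omega\|_\infty^2/80\big).$$

**Step 3. Compare the output probabilities.** Algorithm 1 gives $\rho(h)-e_{F(h)}=(u-g*u)(h)$ on $\Omega_T$. Every possible surviving histogram lies in $\Omega_T$. So the probability vectors of $\mathcal R\circ\mathcal M_k$ and $F\circ\mathcal M_k$ at $H$ differ by $\big((\nu_H-\nu_H*g)*u\big)(H)$.

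For balanced $H$, use Lemma 4 when $\|\omega\|_\infty\le1/\lambda$ and Step 2 otherwise. Together with Step 1 and (7), this bounds every entry of the difference by
$$\ell\,\|\nu_H-\nu_H*g\|_1\le k^{O(1)}\max\Big\{e^{-\Omega(\lambda^d)},\ 3e^{-f^2k/(80\lambda^2)}\Big\}.$$
We have $\lambda^d=k/\lambda^2=k^{d/(d+2)}$. For suitable $c$ and $k_0$, the right side is at most $\tau\kappa/3$. Summing over the $\ell\le1/\tau$ outputs proves (ii).

**Step 4. The smoothed analysis.** The mechanism $\mathcal R\circ\mathcal M_k$ is $(\epsilon_0,0)$-DP, as one sees by deleting the same positions from two neighboring databases. Its output probabilities are at least $\tau$. By Step 3, on two balanced neighbors the probabilities of any output of $F\circ\mathcal M_k$ have ratio at most
$$e^{\epsilon_0}\cdot\frac{1+\kappa/3}{1-\kappa/3}\le e^{\epsilon_0+\kappa}.$$

If every candidate has at least $3fn/4$ votes in $x$, then $x$ and all its neighbors are balanced, because $fn\ge8$. For such $x$ we get $\delta_{\epsilon_0+\kappa,\,F\circ\mathcal M_k}(x)=0$. For every other $x$ this quantity is at most $1$. By the Chernoff bound, the other databases have total probability at most $me^{-fn/32}$ under any choice of distributions from $\Pi$. This proves (i). ∎

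### B.3 The proofs for Corollary 5 and Theorem 4

For Corollary 5, take
$$\rho_y(h)=\frac\beta{2m}+\Big(1-\frac\beta2\Big)\frac{e^{\epsilon h_y/4}}{\sum_{j=1}^me^{\epsilon h_j/4}}.$$
This mechanism is $(\epsilon/2,0)$-DP, and we may take $\tau=\beta/(2m)$. For large $C$, Theorem 3 applies with $\kappa\le\min\{\epsilon/2,\beta/4\}$, which gives the privacy claim.

A lead of $k+(4/\epsilon)\ln(4m/\beta)$ leaves a lead of at least $(4/\epsilon)\ln(4m/\beta)$ after the deletion. The error probability is then at most $\beta/2+\beta/4+\kappa\le\beta$. This proves Corollary 5.

For Theorem 4, fix $k=\lceil C\ln^{(m+1)/(m-1)}(1/\epsilon)\rceil$ and let $n\to\infty$. By the law of large numbers, the rules of Corollary 5 form a $\beta$-accurate sequence. This gives the upper bound.

Solving the inequality of Theorem 1 for $k$ gives the general lower bound. For $m=2$, choose $p<1/2<p'$ interior to $\mathrm{CH}(\Pi)$. Accuracy makes the total variation distance between the two outputs at least $1-2\beta-o(1)$, and $1-2\beta>0$. So Theorem 2(i) forces $k>(\ln(1/\epsilon)/19)^3$. ∎

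### B.4 The proof for Proposition 6

Let $y_0$ be the value of $F$ when all $T$ surviving ballots are for candidate 1. Among the histograms $h$ with $F(h)\ne y_0$, choose one with $h_1$ largest. Then $h_1\le T-1$.

Sum the probability that $h$ survives from $h+r$ over all histograms $r$ of $k$ ballots:
$$\binom nk^{-1}\sum_r\prod_{j=1}^m\binom{h_j+r_j}{r_j}=\binom nk^{-1}\binom{n+d}k\ge1 .$$
There are at most $(k+1)^d$ terms. So some database with at least $h_1$ votes for candidate 1 gives an output other than $y_0$ with probability at least $(k+1)^{-d}$.

By changing at most $k+1$ ballots, we can give candidate 1 at least $h_1+k+1\le n$ votes. The output is then always $y_0$, by the choice of $h$. Chaining the DP inequality along these changes gives $(k+1)^{-d}\le(k+1)e^{k\epsilon}\delta$. ∎

### B.5 The proof for Proposition 7

The integer points of $nU$ are connected by unit steps, and each step changes one ballot. So there are neighboring histograms $H,H'$ in $nU$ such that the given output is possible at $H$ and impossible at $H'$.

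At $H$, any prescribed sequence of $k$ lost votes has probability at least $((fn-k)/n)^k\ge(f/2)^k$. Thus $\delta(H)\ge(f/2)^k$ for every finite $\epsilon$. The proposition now follows from (2), whose proof did not use $\epsilon\le1$. ∎
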